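\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\DE}{\mathrm{DE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Tilt}{\mathrm{Tilt}}

\title{Reducing Discrimination in Prediction by Pre-Processing Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained on discrimination-free data can still discriminate, so the two-phase framework of Zhang, Wu and Wu tweaks the classifier after modifying the labels. In this paper, we ask how much can be guaranteed by the first phase alone, when the learner minimizes the training error over an unknown hypothesis space of VC dimension $d$. Let $\OPT$ be the error of the best non-discriminatory classifier in that space. We require error at most $\alpha\,\OPT$, and seek the least $\beta$ such that flipping a $\beta\,\OPT$ fraction of the predictions would remove the remaining discrimination. We determine the worst-case trade-off exactly: (1) methods such as Massaging cannot beat $\beta=2$, which is attained by leaving the data unchanged; (2) for methods that never run the learner, the optimum is $\max\{3/2,\,2\alpha/(2\alpha-1)\}$; and (3) for methods that make trial runs of the learner, the threshold is $(\sqrt{2\alpha}-\sqrt{\alpha-1})^2$ for $\alpha\le2$ and $1$ for $\alpha\ge 2$. A constant number of trial runs suffices above this threshold, whereas $(1/\OPT)^{\Theta(d)}$ runs are needed below it. Our algorithms modify only labels, and the lower bounds in (2) and (3) hold for arbitrary modifications of the training data.
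\end{abstract}

\section{Introduction}
Discrimination can be removed from a classifier before, during or after training. Of these three options, the pre-process methods are the only one open to a party who controls the data but neither the learning algorithm nor the deployed classifier. Some of them change labels, such as \emph{Massaging} \cite{kc09}, and others reweigh or resample the records \cite{kc12}. However, discrimination-free labels do not imply discrimination-free predictions \cite{zww,ashurst}. Zhang, Wu and Wu \cite{zww} show that the two differ, up to sampling error, by a quantity they call the error bias. They therefore propose a two-phase framework, which first modifies the labels and then tweaks the classifier by randomly flipping predictions. The second phase needs access to the deployed classifier. This raises the question of how much work the best possible first phase must leave to the second.

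Later work gives guarantees under additional conditions. Zeng, Ward and Cheng \cite{fairrr} flip training labels at group-dependent rates tuned by bisection, and prove that for suitable rates the Bayes classifier of the modified population is the optimal fair classifier; see also \cite{zeng}. This concerns a learner that ranges over all classifiers. Sohn, Lin and Song \cite{sohn} give sufficient conditions for downstream fairness when the learner's hypothesis space is contained in one known to the pre-processor. For an arbitrary hypothesis space, Agarwal et al.\ \cite{agarwal} attain the best fair error by repeatedly relabeling and reweighing the data. Their output is a random mixture of classifiers, so it also needs control over deployment. These results do not say what can be guaranteed for the single classifier that an unknown learner returns. In optimization, Bazgan et al.\ \cite{bazgan} determine how well weighted sums of given objectives approximate a multi-objective problem. A pre-process method is more powerful than that, since it can weigh each record separately. Lee, Onn and Weismantel \cite{low} show that optimizing a nonlinear function of two criteria can take exponentially many linear optimizations, but they do not locate the boundary between easy and hard approximation.

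In this paper, we find this boundary for pre-processing. We measure the error and the remaining discrimination as multiples $\alpha$ and $\beta$ of the best non-discriminatory error. Unmodified data give $(\alpha,\beta)=(1,2)$.

We obtain two main results. (1) Without running the learner, $\beta$ can be lowered to $3/2$ and no further (Theorem~\ref{thm:obl}). The method that does so redraws a quarter of the labels, however slightly the data exceed the permitted discrimination. Methods that change labels only in proportion to the discrimination in the data gain nothing in the worst case. (2) With a few trial runs, $\beta$ can be brought arbitrarily close to $1$, and any constant below $1$ takes exponentially many runs (Theorem~\ref{thm:ada}). In both cases we give the exact curve relating $\beta$ to $\alpha$. Thus, an efficient first phase can halve the worst-case work of the second phase, and cannot do more.

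Several of our tools come from the works above. The Lagrangian objective is that of \cite{agarwal}. Its implementation by label noise and the bisection follow \cite{fairrr}. Planting one set among all sets of certain sizes is the idea of \cite{low}. Our contribution is the exact trade-offs and the number of trial runs needed on each side of them.

\section{Problem Formulation}

\subsection{Notations and Preliminaries}
We follow the notation of \cite{zww}. A causal model $\cM$ generates a protected attribute $C\in\{c^+,c^-\}$, non-protected attributes $\mathbf Z$, and a label $L\in\{0,1\}$. The model is Markovian, $C$ has no parent, and $L$ has no child. As shown in \cite{zww}, the discrimination in prediction of a classifier $h$ is then
\[
\DE_{\cM_h}=P(h(C,\mathbf Z)=1\mid c^+)-P(h(C,\mathbf Z)=1\mid c^-).
\]
We write $\err(h)=P(h(C,\mathbf Z)\ne L)$ and $p=\min\{P(c^+),P(c^-)\}>0$. The training data $\cD$ consist of $n$ independent records, of which $n^+$ have $C=c^+$ and $n^-$ have $C=c^-$. The same difference of positive rates, computed on $\cD$, is denoted by $\DE_{\cD}$ for the labels and by $\DE_{\cD_h}$ for the predictions of $h$.

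\begin{definition}[Residual Discrimination]
Given a threshold $\tau\in[0,1]$, the residual discrimination of $h$ is
\[
R(h)=p\cdot\max\{|\DE_{\cM_h}|-\tau,\,0\}.
\]
\end{definition}

Flipping a fraction $x$ of all predictions changes $\DE_{\cM_h}$ by at most $x/p$, and random flips in the smaller group attain this rate. Hence $R(h)$ is exactly the fraction of predictions that the second phase has to flip.

\subsection{Model the First Phase}
Let $\cH$ be a hypothesis space of VC dimension at most $d$, where $d\ge1$. A \emph{learner} maps each dataset to a classifier in $\cH$ of minimum training error, breaking ties by a fixed rule. An \emph{instance} consists of $\cM$, $\tau$, $\cH$ and a learner. Our benchmark is
\[
\OPT=\min\{\err(h): h\in\cH,\ |\DE_{\cM_h}|\le\tau\}.
\]
We assume that the minimum exists, and denote a minimizer by $f$.

A pre-process method is given $\cD$, $\tau$ and $d$, but not $\cH$, and it may be randomized. In a \emph{trial run} it submits a dataset to the learner and sees the resulting classifier. It finally releases a dataset $\cD^*$, and the classifier $h^*$ learned from $\cD^*$ is deployed unchanged. A method that makes no trial run is called \emph{oblivious}. Our algorithms submit only relabelings of $\cD$. Unless stated otherwise, our lower bounds allow any weighted dataset over the attribute space.

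\begin{definition}[Guarantee]
Let $\alpha\ge1$ and $\beta\ge0$. A method achieves $(\alpha,\beta)$ if, on every instance and for every $\xi>0$, the probability of
\begin{equation}\label{eq:goal}
\err(h^*)\le\alpha\,\OPT+\xi\quad\text{and}\quad R(h^*)\le\beta\,\OPT+\xi
\end{equation}
tends to $1$ as $n\to\infty$.
\end{definition}

In other words, the discrimination in prediction is asymptotically at most $\tau+\beta\,\OPT/p$.

\begin{problem}[Reduce Discrimination without Trial Runs]
Find all pairs $(\alpha,\beta)$ that an oblivious method can achieve.
\end{problem}

\begin{problem}[Reduce Discrimination with Trial Runs]
Given $(\alpha,\beta)$, find how many trial runs are needed to achieve it.
\end{problem}

The answers involve the two functions
\[
\beta_0(\alpha)=\max\Big\{\frac32,\ \frac{2\alpha}{2\alpha-1}\Big\},
\qquad
\beta_1(\alpha)=
\begin{cases}
(\sqrt{2\alpha}-\sqrt{\alpha-1})^2&\text{if }1\le\alpha\le2,\\
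1&\text{if }\alpha\ge2.
\end{cases}
\]

\section{Reduce Discrimination without Trial Runs}

\subsection{Tilting the Labels}
We first move from the population to the sample. We identify a classifier with its vector of predictions on $\cD$, and write $\mathbf l$ for the vector of original labels. Let $\rho$ be the Hamming distance on $\{0,1\}^n$ divided by $n$, and let $\herr(h)=\rho(h,\mathbf l)$. Put $\hat p=\min\{n^+,n^-\}/n$ and $t=\hat p\tau$. For $y\in\{0,1\}^n$ define
\[
g(y)=\frac1n\sum_{j=1}^n g_jy_j,\qquad
g_j=\begin{cases}\hat pn/n^+&\text{if record $j$ has }C=c^+,\\ -\hat pn/n^-&\text{otherwise.}\end{cases}
\]
Thus $g(h)=\hat p\,\DE_{\cD_h}$ and $g(\mathbf l)=\hat p\,\DE_{\cD}$. Since $|g_j|\le1$, we have
\begin{equation}\label{eq:lip}
|g(y)-g(y')|\le\rho(y,y')\le\herr(y)+\herr(y').
\end{equation}
Exchanging the names of the two groups negates $g$ and does not change the problem.

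For $\delta\in(0,1)$ and a large absolute constant $\kappa$, put
\[
\eta=\kappa\sqrt{\frac{d\ln(n+1)+\ln(2/\delta)}{n}},\qquad Q=\OPT+7\eta .
\]
The VC inequality \cite{vapnik} states that, with probability at least $1-\delta$, the frequencies in $k$ independent draws of all events in a class of VC dimension $d$ are within $O(\sqrt{(d\ln(k+1)+\ln(2/\delta))/k})$ of their probabilities. We apply it to the misclassification events, to the event $C=c^+$, and to $\cH$ within each group, conditionally on the group memberships. Since $\hat p/\sqrt{n^\pm}\le1/\sqrt n$, with probability at least $1-\delta$ we have, for all $h\in\cH$,
\begin{equation}\label{eq:vc}
|\herr(h)-\err(h)|\le\eta,\qquad |g(h)-p\,\DE_{\cM_h}|\le\eta,\qquad |t-p\tau|\le\eta .
\end{equation}
Together with Eq.~\eqref{eq:lip}, this gives
\begin{equation}\label{eq:f}
\herr(f)\le\OPT+\eta,\qquad |g(f)|\le t+2\eta,\qquad |g(\mathbf l)|\le t+Q .
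\end{equation}
We call $h$ \emph{$(\alpha,\beta)$-good} if $\herr(h)\le\alpha Q$ and $|g(h)|-t\le\beta Q$. Under Eq.~\eqref{eq:vc}, a good classifier satisfies
\[
\err(h)\le\alpha\,\OPT+(7\alpha+1)\eta,\qquad R(h)\le\beta\,\OPT+(7\beta+2)\eta .
\]
Taking $\delta=1/n$, we see that a method achieves $(\alpha,\beta)$ if $h^*$ is $(\alpha,\beta)$-good with probability $1-O(\delta)$.

\begin{definition}[Tilt]
For $\lambda\in[0,1]$, the relabeling $\Tilt(\lambda)$ treats the records independently. It keeps the label of record $j$ with probability $1/(1+\lambda)$. Otherwise it draws a new label, which equals $1$ with probability $(1-g_j)/2$.
\end{definition}

This is a randomized response mechanism of the kind used in \cite{fairrr}. We choose the one that weakens the original labels equally in both groups, which matters when $\cH$ is restricted.

\begin{proposition}\label{prop:tilt}
Fix $\cD$ satisfying Eq.~\eqref{eq:vc}. With probability at least $1-\delta$, the classifier $h$ learned from $\Tilt(\lambda)$ satisfies
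\begin{equation}\label{eq:lag}
\herr(h)+\lambda\,(g(h)-t)\le Q .
\end{equation}
For $\lambda=0$ this always holds.
\end{proposition}

\begin{proof}
A newly drawn label differs from $y_j$ with probability $(1-g_j)/2+g_jy_j$. Hence the expected training error of $y$ is $(\herr(y)+\lambda g(y))/(1+\lambda)$ plus a term independent of $y$. By Sauer's lemma, $\cH$ has at most $(n+1)^d$ prediction vectors on $\cD$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their training errors are within $\eta$ of their expectations. Comparing $h$ with $f$ gives
\[
\herr(h)+\lambda g(h)\le\herr(f)+\lambda g(f)+4\eta ,
\]
and Eq.~\eqref{eq:f} completes the proof. For $\lambda=0$ we simply have $\herr(h)\le\herr(f)$.
\end{proof}

Algorithm~\ref{alg:obl} uses one tilt, whose strength depends only on $\alpha$.

\begin{algorithm}[h]
\DontPrintSemicolon
If $|g(\mathbf l)|\le t$, release $\cD$.\;
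Otherwise, name the groups so that $g(\mathbf l)>t$, and release $\Tilt(1-1/\alpha)$.\;
\caption{Oblivious relabeling, for $1\le\alpha\le3/2$.}\label{alg:obl}
\end{algorithm}

\begin{proposition}\label{prop:oblup}
With probability at least $1-2\delta$, the classifier produced by Algorithm~\ref{alg:obl} is $(\alpha,\beta_0(\alpha))$-good.
\end{proposition}

\begin{proof}
Assume Eqs.~\eqref{eq:vc} and \eqref{eq:lag}. If $\cD$ is released, then $\herr(h^*)\le Q$, and Eq.~\eqref{eq:lip} gives $|g(h^*)|\le t+Q$. Otherwise, let $\lambda=1-1/\alpha$ and $a=g(h^*)-t$.

If $a\ge0$, then $\herr(h^*)\le Q-\lambda a\le Q$. By Eqs.~\eqref{eq:lip} and \eqref{eq:f},
\[
a\le g(\mathbf l)-t+\herr(h^*)\le2Q-\lambda a .
\]
Thus $|g(h^*)|-t=a\le2Q/(1+\lambda)=2\alpha Q/(2\alpha-1)$.

If $a<0$, then $-a\le g(\mathbf l)-g(h^*)\le\herr(h^*)$. So Eq.~\eqref{eq:lag} gives $(1-\lambda)\herr(h^*)\le Q$, that is, $\herr(h^*)\le\alpha Q$. Moreover, $|g(h^*)|-t\le-a\le\alpha Q\le 3Q/2$.
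\end{proof}

The case $\alpha=1$ shows that unmodified data achieve $(1,2)$.

\subsection{Hiding a Non-Discriminatory Classifier}
All our lower bounds use one family of causal models $C\to Z\to L$, with parameters $N\in\mathbb N$, $p\le1/2$ and $|\Delta|\le1/2$. The label is a function of $Z$. Group $c^+$ has probability $p$. In this group $Z$ is uniform on $A\cup B$, where $A$ consists of $N$ values with label $0$ and $B$ of $N$ values with label $1$. We call these values \emph{cells}; each has probability $\omega=p/(2N)$. In group $c^-$, $Z$ takes one further value with label $1$ and one with label $0$, with probabilities $1/2-\Delta$ and $1/2+\Delta$.

For $E\subseteq A\cup B$, let $h_E$ be the function of $Z$ that predicts the wrong label on $E$ and the right label elsewhere. We say that $E$ has \emph{type} $(i,j)$ if $|E\cap A|=i$ and $|E\cap B|=j$. Then
\begin{equation}\label{eq:type}
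\err(h_E)=(i+j)\,\omega,\qquad p\,\DE_{\cM_{h_E}}=p\Delta+(i-j)\,\omega .
\end{equation}
A space of such classifiers with $i,j\le K$ has VC dimension at most $2K$, since none of them is wrong on more than $2K$ values of $Z$.

Given a weighted dataset, let $w(z)$ be the weight of its correctly labeled records with $Z=z$ minus the weight of its wrongly labeled ones. The training error of $h_E$ is a constant plus $w(E)=\sum_{z\in E}w(z)$. The next proposition shows that arbitrary weights are hardly more useful than one weight for $A$ and one for $B$.

\begin{proposition}\label{prop:hide}
Let $0\le s<K\le N$ be integers. For every $w:A\cup B\to\mathbb R$ there is an affine function $W:\mathbb R^2\to\mathbb R$, which is linear if $s=0$, such that for all integers $i,j\in[s,K]$:
\begin{enumerate}
\item some set $E$ of type $(i,j)$ has $w(E)\le W(i,j)$;
\item a uniformly random set $E$ of type $(i,j)$ has $w(E)\ge W(i,j)$, except with probability at most
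\[
\pi=2\binom{K}{s+1}\Big(\frac KN\Big)^{s+1}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Order the cells of $A$ so that their weights are $a_1\le\dots\le a_N$, and those of $B$ so that their weights are $b_1\le\dots\le b_N$. Put
\[
W(i,j)=\sum_{k\le s}(a_k+b_k)+(i-s)a_K+(j-s)b_K .
\]
The first $i$ cells of $A$ and the first $j$ cells of $B$ give the first claim.

Suppose that $E$ contains at most $s$ of the first $K$ cells of $A$. Then $i-s$ cells of $E\cap A$ have weight at least $a_K$ each, and the other $s$ have total weight at least $a_1+\dots+a_s$. If the same condition holds in $B$, then $w(E)\ge W(i,j)$. Any given $s+1$ cells of $A$ all lie in $E$ with probability at most $(i/N)^{s+1}$, and similarly for $B$. A union bound gives the second claim.
\end{proof}

In the instances below, $\cH$ consists of one non-discriminatory classifier $h_E$, together with all classifiers of one or two other types, which we call \emph{decoys}. The learner breaks ties in favor of decoys.

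\begin{proposition}\label{prop:obllow}
If $\beta<\beta_0(\alpha)$, then for every oblivious method there are an instance and a $\xi>0$ such that, for infinitely many $n$, Eq.~\eqref{eq:goal} fails with probability at least $1/4$.
\end{proposition}

\begin{proof}
We may assume $\beta\ge1$. Put $\mu=\min\{\alpha,\beta\}$. Since $\beta<3/2$ or $\beta-1<1/(2\alpha-1)$, we have $(\beta-1)(2\mu-1)<1$. Choose rationals $u>\beta-1$ and $v>\mu$ with $u(2v-1)<1$; in particular $0<u<1$. Choose positive integers $m$ and then $k$ such that $um$ and $K=2vk$ are integers and
\[
K-m>\mu(2k+m).
\]
Let $\tau=0$, $p=1/2$, $N=8K^2$ and $\Delta=m/(2N)$. Consider three kinds of instance:
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Kind & Type of $E$ & Type of the decoys\\ \hline
I & $(0,m)$ & $(um,0)$\\
II & $(k,k+m)$ & $(0,K)$\\
III & $(0,m)$ & $(0,K)$\\ \hline
\end{tabular}
\end{center}
By Eq.~\eqref{eq:type}, $h_E$ has zero discrimination in each kind. In kind I, every decoy has $R=(1+u)m\omega>\beta\,\OPT$. In kinds II and III, both the error and the residual discrimination of a decoy are at least $(K-m)\omega>\mu\,\OPT$. Thus every decoy violates Eq.~\eqref{eq:goal} for a small fixed $\xi$.

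Apply Proposition~\ref{prop:hide} with $s=0$ to the released dataset, and write $W(i,j)=ia+jb$. Suppose that in all three kinds $W$ is strictly larger at the decoy type than at the type of $E$. Then
\[
ua>b,\qquad (2v-1-m/k)\,b>a,\qquad b>0 .
\]
These imply $u(2v-1)b>ua>b>0$, a contradiction. Hence, in at least one kind, $W$ at the decoy type is at most $W$ at the type of $E$.

The released dataset has the same distribution in all these instances. So for each $n$ there is a kind in which the last event has probability at least $1/3$. Draw $E$ uniformly and independently of the dataset. Given that event, Proposition~\ref{prop:hide} shows that the learner returns a decoy with probability at least $1-2K^2/N=3/4$. Thus some fixed $E$ causes failure with probability at least $1/4$. There are finitely many instances, so one of them does so for infinitely many $n$.
\end{proof}

We call an oblivious method \emph{frugal} if it modifies only labels, and changes at most $\kappa'(n|\DE_\cD|+1)$ of them for some constant $\kappa'$. Massaging, with any fixed ranker, is frugal.

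\begin{proposition}\label{prop:frugal}
If $\beta<2$, no frugal method achieves $(\alpha,\beta)$, whatever the value of $\alpha$.
\end{proposition}

\begin{proof}
Use kind I above, with a rational $u\in(0,1)$ such that $1+u>\beta$, and with a large $N$. As before, $\tau=0$, $p=1/2$ and $\Delta=m/(2N)$. With probability tending to $1$, each cell contains $(1+o(1))n\omega$ records and at most $\kappa'nm/N$ labels are changed. Condition on this event and on the released data.

For a uniformly random $E$, the expected number of changed labels in $E$ is at most $\kappa'nm^2/N^2$. By Markov's inequality, this number exceeds $(1-u)mn\omega/3$ with probability at most $12\kappa'm/((1-u)N)$, which is at most $1/2$ for large $N$. Otherwise,
\[
w(E)\ge\Big(\frac{1+2u}{3}-o(1)\Big)mn\omega ,
\]
while every decoy has weight at most $(u+o(1))mn\omega$. Since $u<1$, the learner returns a decoy. We fix $E$ as in the previous proof.
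\end{proof}

Propositions~\ref{prop:oblup}, \ref{prop:obllow} and \ref{prop:frugal} solve the first problem. For $\alpha>3/2$ we run Algorithm~\ref{alg:obl} with $\alpha=3/2$.

\begin{theorem}\label{thm:obl}
An oblivious method can achieve $(\alpha,\beta)$ if and only if $\beta\ge\beta_0(\alpha)$. A frugal method can achieve $(\alpha,\beta)$ if and only if $\beta\ge2$.
\end{theorem}

For groups of equal size, the method that achieves $(3/2,3/2)$ is simple. If the data exceed the threshold, it picks a random quarter of the records, and labels them negative in the favored group and positive in the other. The discrimination in the released data is then about $\frac34\DE_\cD-\frac14$, which has the opposite sign when $0<\DE_\cD<1/3$. So this optimal first phase does not aim at discrimination-free data.

\section{Reduce Discrimination with Trial Runs}

\subsection{Searching for the Tilt}
Trial runs allow a bisection on $\lambda$. For a restricted $\cH$, the discrimination of the learned classifier may jump over the whole interval $[-\tau,\tau]$ as $\lambda$ varies. We show that one of the two classifiers at the jump is nevertheless good.

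\begin{algorithm}[h]
\DontPrintSemicolon
Set $\lambda_1=0$ and learn $h_1$ from $\cD$. If $|g(h_1)|\le t$, release $\cD$. Otherwise, name the groups so that $g(h_1)>t$.\;
Set $\lambda_2=1$ and learn $h_2$ from $\Tilt(1)$. If $g(h_2)>t$, release this dataset.\;
Repeat $J$ times: learn $h$ from $\Tilt(\lambda)$ with $\lambda=(\lambda_1+\lambda_2)/2$. If $g(h)>t$, replace $(\lambda_1,h_1)$ by $(\lambda,h)$. Otherwise, replace $(\lambda_2,h_2)$ by $(\lambda,h)$.\;
Choose $h\in\{h_1,h_2\}$ minimizing $\max\{\herr(h)/\alpha,\ (|g(h)|-t)/\beta'\}$, and release the dataset that produced it.\;
\caption{Relabeling with at most $J+2$ trial runs, for $1\le\alpha\le2$ and $\beta'=(1+2^{-J})\beta_1(\alpha)$.}\label{alg:ada}
\end{algorithm}

\begin{proposition}\label{prop:adaup}
With probability at least $1-(J+2)\delta$, the classifier produced by Algorithm~\ref{alg:ada} is $(\alpha,\beta')$-good.
\end{proposition}

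\begin{proof}
Write $\beta_1=\beta_1(\alpha)=3\alpha-1-2\sqrt{2\alpha(\alpha-1)}$. We first claim that for $0<\lambda\le1$,
\begin{equation}\label{eq:key}
2-(1+\lambda)\beta_1\le(1-\lambda)\min\Big\{1,\frac{\alpha-1}{\lambda}\Big\}.
\end{equation}
We have $1+\sqrt{\alpha-1}\le\sqrt{2\alpha}$, so $\beta_1\ge1$, which gives the bound with the first term of the minimum. The bound with the second term is a rearrangement of
\[
\lambda\beta_1+\frac{\alpha-1}{\lambda}\ge2\sqrt{\beta_1(\alpha-1)}=\alpha+1-\beta_1 .
\]

With the stated probability, Eq.~\eqref{eq:vc} holds and every trial run satisfies Eq.~\eqref{eq:lag}. If the algorithm stops in line 1 or 2, then Eq.~\eqref{eq:lag} shows that $h^*$ is $(1,1)$-good. Otherwise, at the end $\lambda_2=\lambda_1+2^{-J}$. With $a=g(h_1)-t>0$ and $b=t-g(h_2)\ge0$, we have
\[
\herr(h_1)\le Q-\lambda_1a,\qquad \herr(h_2)\le Q+\lambda_2b .
\]
By Eq.~\eqref{eq:lip}, $a+b\le\herr(h_1)+\herr(h_2)$. Therefore
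\begin{equation}\label{eq:jump}
(1+\lambda_1)a+(1-\lambda_2)b\le2Q .
\end{equation}
If $a\le\beta'Q$, then $h_1$ is good. Otherwise $(1+\lambda_1)a>(1+\lambda_2)\beta_1Q$, because $(1+\lambda_1)(1+2^{-J})\ge1+\lambda_2$. Then Eqs.~\eqref{eq:jump} and \eqref{eq:key} give
\[
(1-\lambda_2)b<(1-\lambda_2)\min\Big\{1,\frac{\alpha-1}{\lambda_2}\Big\}Q .
\]
It follows that $\lambda_2<1$, $b<Q$ and $\lambda_2b<(\alpha-1)Q$. Hence $\herr(h_2)\le\alpha Q$ and $|g(h_2)|-t\le b\le Q$, so $h_2$ is good. In either case the minimum in line 4 is at most $Q$, so the chosen classifier is good.
\end{proof}

\subsection{Bounding the Number of Trial Runs}
Algorithm~\ref{alg:ada} searches a one-parameter family of relabelings. We now show that no other method improves on its limit without exponentially many trial runs. This holds for all group sizes and all thresholds up to $1/4$, even if the method knows $\cM$.

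\begin{proposition}\label{prop:adalow}
For $\beta<\beta_1(\alpha)$ there is a constant $\nu=\nu(\alpha,\beta)>0$ with the following property. Let $d\ge1/\nu$, $0<p\le1/2$, $0\le\tau\le1/4$ and $0<\varepsilon\le\nu p$. Then there are a $\xi>0$ and finitely many instances with these values of $d,p,\tau$, with a common $\cM$ and with $\varepsilon\le\OPT\le2\varepsilon$, such that the following holds. For every $n$, every method making at most $(p/\varepsilon)^{\nu d}$ trial runs fails Eq.~\eqref{eq:goal} with probability at least $1/2$ on one of these instances.
\end{proposition}

\begin{proof}
We first choose three types. Let
\[
F(u,v)=\frac{(1-u)(u+v)}{v-u}.
\]
For $1<\alpha\le2$, the point $u=\alpha-\sqrt{2\alpha(\alpha-1)}$ lies in $[0,1)$ and gives $F(u,\alpha)=\beta_1(\alpha)$. For $\alpha>2$ we have $F(0,\alpha)=1$. For $\alpha=1$ we have $F(u,1)=1+u$, which tends to $2$ as $u\to1$. By continuity, in every case there are rationals $0<u<1$ and $v>\alpha$ with $F(u,v)>\beta$.

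Let $\theta=(v-1)/(v-u)\in(0,1)$, so that $\theta u+(1-\theta)v=1$ and $F(u,v)=(1-\theta)(u+v)$. Choose a rational $\sigma\in(0,u)$ so small that
\begin{equation}\label{eq:sigma}
(1-\theta)(u+v-2\sigma)>\beta(1+\sigma),\qquad v+\sigma>\alpha(1+\sigma).
\end{equation}
Put $P_1=(u,\sigma)$, $P_2=(\sigma,v)$ and $P_0=\theta P_1+(1-\theta)P_2$. The coordinates of $P_0$ sum to $1+\sigma$. Let $m_0$ be a common denominator of all these coordinates. We take $\nu$ sufficiently small in terms of $v$, $\sigma$ and $m_0$.

Next we define the instances. Let $m$ be the largest multiple of $m_0$ with $2vm\le d$, so that $m\ge d/(4v)$. Put
\[
s=\sigma m,\qquad K=vm,\qquad N=\Big\lfloor\frac{(1+\sigma)mp}{2\varepsilon}\Big\rfloor .
\]
Then $K/N\le4v\varepsilon/p\le1/2$. The decoys are all classifiers of types $mP_1$ and $mP_2$, and $E$ has type $mP_0=(i_0,j_0)$. The VC dimension is at most $2K\le d$. Set $\Delta=\tau-(i_0-j_0)/(2N)$, which lies in $[-1/2,1/2]$.

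By Eq.~\eqref{eq:type}, $h_E$ has discrimination exactly $\tau$ and error $(1+\sigma)m\omega\in[\varepsilon,2\varepsilon]$. A decoy of the first type has $R=(1-\theta)(u+v-2\sigma)m\omega$, and one of the second type has error $(v+\sigma)m\omega$. By Eq.~\eqref{eq:sigma}, we have $\OPT=\err(h_E)$, and every decoy violates Eq.~\eqref{eq:goal} for a small fixed $\xi$.

Fix a learner $\mathcal A_0$ for the space of decoys. The learner $\mathcal A_E$ of our instance returns $h_E$ if its training error is strictly below that of every decoy, and otherwise answers as $\mathcal A_0$ does. For any fixed dataset, the function $W$ of Proposition~\ref{prop:hide} satisfies
\[
W(mP_0)=\theta W(mP_1)+(1-\theta)W(mP_2).
\]
So some decoy has weight at most $W(mP_0)$. Hence, for a uniformly random $E$, the two learners disagree on this dataset with probability at most
\[
\pi\le2\Big(\frac{3K^2}{(s+1)N}\Big)^{s+1}
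\le2\Big(\frac{12v^2\varepsilon}{\sigma p}\Big)^{s+1}
\le2\Big(\frac\varepsilon p\Big)^{(s+1)/2}.
\]

Finally, run a method with at most $T$ trial runs against $\mathcal A_0$. It produces at most $T+1$ datasets, including the released one, all independent of $E$. Except with probability $(T+1)\pi$, the learners agree on all of them. In that case the method behaves identically against $\mathcal A_E$, and $h^*$ is a decoy. For $\nu\le\sigma/(8v)$ we have $\nu d\le s/2$. So $T\le(p/\varepsilon)^{\nu d}$ gives $(T+1)\pi\le4\sqrt{\varepsilon/p}\le1/2$. Some fixed $E$ therefore causes failure with probability at least $1/2$.
\end{proof}

This bound has the right order in the exponent, even for methods that modify only labels. To see this, we retrain on randomly flipped predictions. The following proposition says that doing so has a chance, independent of $n$, of moving closer to $f$.

We use two standard facts. By Haussler's packing bound \cite{haussler}, for $0<r\le1$, any subset of $\cH$ with pairwise $\rho$-distances greater than $r$ has at most $e(d+1)(2e/r)^d\le(30/r)^d$ members. Inserting this in Dudley's entropy bound \cite[Chapter 13]{blm} gives, for independent mean-zero variables $\zeta_j\in[-2,2]$ and an absolute constant $\kappa_1$,
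\begin{equation}\label{eq:dudley}
\mathbb E\sup_{h\in\cH:\ \rho(h,f)\le r}\ \Big|\sum_{j:\,h_j\ne f_j}\zeta_j\Big|\le\kappa_1\sqrt{ndr\ln(30/r)} .
\end{equation}

\begin{proposition}\label{prop:step}
Fix $\cD$. Let $\kappa_2=100\kappa_1^2$ and $0<r\le1/4$, and suppose that
\[
\gamma=\sqrt{\kappa_2d\ln(30/r)/(nr)}\le1/2 .
\]
Let $\rho(h,f)\le4r$. Label the records by the predictions of $h$, each flipped independently with probability $(1-\gamma)/2$. Then the learned classifier $h'$ satisfies $\rho(h',f)\le r$ with probability at least $q(r)=\frac14(r/30)^{24\kappa_2d}$.
\end{proposition}

\begin{proof}
Let $P_h$ be the law of these labels, and let $G$ be the event $\rho(h',f)\le r$. First take $h=f$. Let $\chi_j=1$ if label $j$ equals $f_j$, and $\chi_j=-1$ otherwise. Then $\zeta_j=\gamma-\chi_j$ has mean zero. Since $h'$ makes no more training errors than $f$, we have $\sum_{j:h'_j\ne f_j}\chi_j\le0$, that is,
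\[
\sum_{j:\,h'_j\ne f_j}\zeta_j\ge\gamma n\,\rho(h',f).
\]
Split the complement of $G$ into the events $2^kr<\rho(h',f)\le2^{k+1}r$ for $k\ge0$. Markov's inequality and Eq.~\eqref{eq:dudley} give
\[
1-P_f(G)\le\sum_{k\ge0}\frac{\kappa_1\sqrt{nd\,2^{k+1}r\ln(30/r)}}{\gamma n2^kr}\le\frac{5\kappa_1}{\sqrt{\kappa_2}}=\frac12 .
\]
For general $h$, the product measures $P_f$ and $P_h$ differ in at most $4rn$ coordinates. Each contributes a factor $(1+3\gamma^2)/(1-\gamma^2)\le e^{6\gamma^2}$ to the second moment of $dP_f/dP_h$ under $P_h$. By the Cauchy--Schwarz inequality,
\[
\tfrac14\le P_f(G)^2\le P_h(G)\,e^{24\gamma^2rn}=P_h(G)\,(30/r)^{24\kappa_2d}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:explore}
Let $0<\varepsilon\le1/2$ and $n\ge\kappa_3d\ln(1/\varepsilon)/\varepsilon$, where $\kappa_3$ is an absolute constant. There is a method that modifies only labels, makes $(1/\varepsilon)^{O(d)}\ln(2/\delta)$ trial runs, and with probability at least $1-2\delta$ ensures
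\[
\err(h^*)\le\OPT+\varepsilon+2\eta,\qquad R(h^*)\le\varepsilon+4\eta .
\]
\end{proposition}

\begin{proof}
Let $I=\lceil\log_2(1/\varepsilon)\rceil$. We build sets $S_0,\dots,S_I$ of learned classifiers such that $S_i$ has a member within $\rho$-distance $2^{-i}$ of $f$. Any single trial run gives $S_0$.

Given $S_i$ with $i<I$, put $r=2^{-i-2}\ge\varepsilon/4$. The condition on $n$ ensures $\gamma\le1/2$. For each $h\in S_i$, repeat the trial run of Proposition~\ref{prop:step} independently $\lceil\ln(I/\delta)/q(r)\rceil$ times. Except with probability $\delta/I$, some output is within $r$ of $f$. Let $S_{i+1}$ be a maximal subset of the outputs with pairwise distances greater than $r$. It then has a member within $2r=2^{-i-1}$ of $f$. It also has at most $(30/r)^d$ members, which gives the stated number of runs.

By Eqs.~\eqref{eq:lip} and \eqref{eq:f}, some $h\in S_I$ has $|g(h)|\le t+2\eta+\varepsilon$ and $\herr(h)\le\OPT+\eta+\varepsilon$. Among the members satisfying the first inequality, choose one with the least $\herr$, and release the labels that produced it. Eq.~\eqref{eq:vc} gives the result.
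\end{proof}

We can now solve the second problem. We combine Propositions~\ref{prop:adaup} and \ref{prop:adalow} with Proposition~\ref{prop:explore}, the last applied with $\varepsilon\min\{1,\alpha-1,\beta\}$ in place of $\varepsilon$.

\begin{theorem}\label{thm:ada}
Let $\alpha\ge1$.
\begin{enumerate}
\item If $\beta_1(\alpha)<\beta\le2$, then $(\alpha,\beta)$ is achieved by modifying only labels, with at most
\[
2+\Big\lceil\log_2\frac{2}{\beta-\beta_1(\alpha)}\Big\rceil
\]
trial runs. If $\beta\ge2$, no trial run is needed.
\item If $\beta<\beta_1(\alpha)$, fix $p$ and $\tau\le1/4$, and let $d$ be large and $\varepsilon$ small. Consider methods that satisfy Eq.~\eqref{eq:goal} with probability at least $2/3$ on every instance with $\varepsilon\le\OPT\le2\varepsilon$, for every $\xi>0$ and all large $n$. Every such method needs $(1/\varepsilon)^{\Omega(d)}$ trial runs. If $\alpha>1$ and $\beta>0$, then $(1/\varepsilon)^{O(d)}$ trial runs suffice.
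\end{enumerate}
\end{theorem}

Theorem~\ref{thm:ada} quantifies the value of a second phase. Suppose that Algorithm~\ref{alg:ada} reaches line 4, and that we may deploy $h_1$ with probability $b/(a+b)$ and $h_2$ otherwise, in the spirit of \cite{agarwal}. This mixture has $g=t$. Its empirical error is at most $Q+2^{-J}a\le(1+2^{1-J})Q$, by Eq.~\eqref{eq:jump}. Thus a few trial runs and control over deployment give nearly $(1,0)$. Without that control, even $\beta=0.99$ takes exponentially many runs, however large the constant $\alpha$ is.

\section{Numerical Evaluation}
Table~\ref{tab:values} evaluates the thresholds of Theorems~\ref{thm:obl} and \ref{thm:ada}. The values come from the formulas; no experiments are involved.

\begin{table}[h]
\centering
\caption{The threshold for $\beta$ as a function of the error ratio $\alpha$.}\label{tab:values}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Methods & $\alpha=1$ & $\alpha=1.1$ & $\alpha=1.25$ & $\alpha=1.5$ & $\alpha\ge2$\\ \hline
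Frugal & 2 & 2 & 2 & 2 & 2\\
Oblivious & 2 & 1.833 & 1.667 & 1.5 & 1.5\\
Constantly many trial runs & 2 & 1.362 & 1.169 & 1.051 & 1\\ \hline
\end{tabular}
\end{table}

The first column shows that, if the error may not exceed that of the best non-discriminatory classifier, none of these methods has a better guarantee than unmodified data. Near this point $\beta_0$ falls linearly in $\alpha-1$, whereas $\beta_1$ falls like $\sqrt{\alpha-1}$. As a result, allowing $10\%$ more error yields almost two thirds of the total improvement available from few trial runs.

\section{Conclusions}
In this paper, we determined how far pre-processing alone can reduce discrimination in prediction for an unknown learner that minimizes the training error. In units of the best non-discriminatory error, the worst-case residual discrimination is $2$ for frugal methods and $3/2$ for the best oblivious method, and it approaches $1$ with few trial runs. Going below $1$ takes exponentially many runs. Modifying labels is enough to reach each of these limits, so reweighing the records or editing their other attributes does not improve them. The results concern a binary protected attribute and the worst case over hypothesis spaces, and the lower bounds use instances in which $\OPT/p$ is small. Particular hypothesis spaces may allow better guarantees, and the exact curves for more than two groups remain open.

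\end{document}
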